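# The Riordan Group and Global Convergence in the Output Feedback Group for Fliess Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locally convergent generating series of Fliess operators form a subgroup of the output feedback group. The globally convergent series, whose coefficients grow at most geometrically, do not. This paper asks how much of the group survives under the stronger condition. First, the single-input, single-output affine series which are globally convergent together with their inverses are classified. Their linear parts form a Riordan group. Next, it is shown that among the subgroups of globally convergent series containing all the globally convergent linear time-invariant series there is a largest one. For one input it is the affine group just described. Finally, a globally convergent multivariable plant is shown to give a globally convergent closed loop with every globally convergent linear time-invariant controller, possibly infinite dimensional, if and only if it is linear time-invariant apart from its natural response. A nonlinear system which is unchanged by proportional feedback shows that the hypothesis on the subgroups cannot be dropped.

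## 1. Introduction

The feedback interconnection of two Fliess operators [3] is governed by the output feedback group, whose inverse is computed by the antipode of a Faà di Bruno type Hopf algebra. The multivariable theory is due to Gray, Duffaut Espinosa and Ebrahimi-Fard [5]. They showed that the locally convergent series form a subgroup, and this was later given a Lie group structure [8]. Less is known about the globally convergent series, that is, those satisfying $|(c,\eta)|\le KM^{|\eta|}$. There are examples where feedback destroys global convergence [6, 16], and the worst case factorial growth of the closed loop is known [5, 15]. These results do not say when global convergence is preserved. In particular, it does not seem to have been asked which subgroups consist of globally convergent series. The obvious example is the group of linear time-invariant (LTI) series. Can it be enlarged, and how far?

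This paper gives three results. The first concerns single-input, single-output (SISO) affine series. Such a series and its inverse are both globally convergent exactly when the corresponding element of the group acts on Laplace transforms as

$$U(s)\mapsto A(s)+G(s)\,U(\varphi(s)),\tag{1}$$

where $A$, $G-1$ and $\varphi-s$ are holomorphic and vanish at $s=\infty$ (Theorem 1). The maps with $A=0$ form a subgroup of the Riordan group [14]. They are time-varying unless $\varphi(s)=s$.

The second result is that, for any number of inputs, there is a largest subgroup of globally convergent series containing the globally convergent LTI series. It consists of the series which, together with their inverses, are globally convergent and have finite Volterra degree. For one input it is exactly the group (1) (Theorem 3).

The third result concerns an arbitrary globally convergent multivariable plant. Either it is LTI apart from its natural response, or a generic globally convergent LTI controller destroys global convergence (Theorem 4). Generic is meant in the sense of Baire category, and the controllers may be infinite dimensional. No assumption is made on the degree of the plant or on the existence of a finite dimensional realization.

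Several ideas are borrowed. The link between Riordan arrays and normally ordered operators is surveyed in [4], and a different link between output feedback and substitution of power series appears in [2]. The main estimate, Lemma 3, says that the symbol of an invertible operator has no zeros. It runs opposite to Aoki's sufficient conditions for invertibility [1], and it uses logarithmic derivatives in the spirit of Wittich's theorem on linear differential equations [10]. The extrapolation in Lemma 5 follows Pérez-Marco [11]. Probing Volterra kernels with growing exponentials is classical [13].

The next section collects preliminaries. The Riordan subgroup is treated in Section 3 and general subgroups in Section 4. Section 5 addresses the feedback product and returns to the steering example in [5]. The last section gives the conclusions.

## 2. Preliminaries

### 2.1. Fliess Operators and Their Interconnections

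Let $X=\{x_0,x_1,\ldots,x_m\}$, and let $X^*$ be the set of words over $X$. The letters $x_1,\ldots,x_m$ are the *input letters*. A series $c=\sum_\eta(c,\eta)\eta$ with coefficients in $\mathbb R^\ell$ defines the Fliess operator

$$F_c[u]=\sum_{\eta\in X^*}(c,\eta)E_\eta[u],\qquad E_\emptyset=1,\qquad E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau,$$

where $u_0=1$. For vectors and matrices, $|\cdot|$ is the largest modulus of an entry. The series is *locally convergent* if $|(c,\eta)|\le KM^{|\eta|}|\eta|!$ for all $\eta$. It is *globally convergent* with constants $(K,M)$ if

$$|(c,\eta)|\le KM^{|\eta|},\qquad\forall\eta\in X^*.$$

This is the terminology of [5]. Some later papers, such as [16], use the second term for a larger class.

A globally convergent series has a bilinear realization on a Banach space. Complete the polynomials over $X$ in the norm $\sum_\eta|(z,\eta)|M^{|\eta|}$, and set $A_iz=x_iz$, $z_0=\emptyset$ and $Cz=\sum_\eta(c,\eta)(z,\eta)$. Then $\|A_i\|=M$ and $\|C\|\le K$. Also $(c,\eta)=CA_\eta z_0$, where $A_{x_{i_1}\cdots x_{i_k}}=A_{i_1}\cdots A_{i_k}$, and

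$$\dot z=\Big(A_0+\sum_{j=1}^mu_jA_j\Big)z,\qquad z(0)=z_0,\qquad F_c[u]=Cz.\tag{2}$$

In particular,

$$|F_c[u](t)|\le K\exp\Big(Mt+M\sum_j\|u_j\|_{L_1[0,t]}\Big).\tag{3}$$

The operator determines its series [3]. By continuity, it suffices to know the operator on a set of inputs which is dense in $L_1[0,1]$.

The following facts are taken from [5, 7]. The operators $F_c\circ F_d$ and $F_c\circ(I+F_d)$ have generating series $c\circ d$ and $c\,\tilde\circ\,d$. Both products are linear in $c$, fix the empty word, and commute with prefixing $c$ by $x_0$. For $j\ge1$,

$$(x_jc)\circ d=x_0\big(d_j\sqcup\!\sqcup(c\circ d)\big),\qquad(x_jc)\,\tilde\circ\,d=x_j(c\,\tilde\circ\,d)+x_0\big(d_j\sqcup\!\sqcup(c\,\tilde\circ\,d)\big),\tag{4}$$

where $\sqcup\!\sqcup$ is the shuffle product. For $\ell=m$, let $c_\delta=\delta+c$ denote the generating series of $I+F_c$. These elements form the *output feedback group* under

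$$c_\delta\circ d_\delta=\delta+d+c\,\tilde\circ\,d,$$

and the inverse of $c_\delta$ is written $\delta+c^{-1}$.

The closed-loop system $y=F_c[v+F_d[y]]$ has generating series $c@d=c\,\tilde\circ\,(-d\circ c)^{-1}$. This series is the coefficientwise limit of the iteration $e\mapsto c\,\tilde\circ\,(d\circ e)$. All of these operations preserve local convergence. Closing two loops in succession gives

$$(c@d)@d'=c@(d+d').\tag{5}$$

If $c$, $d$ and $c@d$ are globally convergent, then $y=F_{c@d}[v]$ satisfies the closed-loop equation on all of $[0,\infty)$. To see this, multiply the coefficient of each word $\eta$ in all three series by $\lambda^{|\eta|}$. At any fixed time both sides of the equation are entire in $\lambda$. They agree for small $\lambda>0$, since this amounts to rescaling time.

### 2.2. Series of Finite Degree

The *(Volterra) degree* of $c$ is the supremum of the number of input letters in a word of its support. The *natural part* $c_N$ and the *linear part* $c_L$ collect the words with no input letter and with exactly one, respectively. The series is *affine* if $c=c_N+c_L$ and *linear* if $c=c_L$.

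A series $d$ is *LTI* if it is supported on the words $x_0^kx_j$, $j\ge1$. Its coefficients then form matrices $D_k$, its impulse response is $\sum_kD_kt^k/k!$, and

$$d\circ e=\sum_{k\ge0}x_0^{k+1}D_ke.$$

It is globally convergent exactly when its transfer function $\sum_kD_ks^{-k-1}$ converges near infinity. This property is preserved by sums, cascades and inverses.

**Lemma 1.** *If $c$ and $d$ are globally convergent and $c$ has finite degree, then $c\circ d$ and $c\,\tilde\circ\,d$ are globally convergent. If $d$ also has finite degree, then so do both products.*

*Proof.* Fix $d$ and $M$. It is shown by induction on $n$ that the series $c\,\tilde\circ\,d$ have common growth constants as $c$ ranges over the series with degree at most $n$ and constants $(1,M)$. For $n=0$ the product is $c$. In general, write

$$c=c_N+\sum_{k\ge0}\sum_{j=1}^mM^{k+1}x_0^kx_jc_{kj},$$

where each $c_{kj}$ has degree at most $n-1$ and constants $(1,M)$. With $e_{kj}=c_{kj}\,\tilde\circ\,d$, equation (4) gives

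$$c\,\tilde\circ\,d=c_N+\sum_{k,j}M^{k+1}x_0^k\big(x_je_{kj}+x_0(d_j\sqcup\!\sqcup e_{kj})\big).$$

The shuffle of two series with constants $(K',M')$ and $(K'',M'')$ has constants $(K'K'',M'+M'')$. Only the terms with $k<|\eta|$ contribute to the coefficient of $\eta$, so the bound follows. The same formula bounds the degree. The proof for $c\circ d$ omits the terms $x_je_{kj}$. ∎

## 3. Riordan Subgroup of the Output Feedback Group

Throughout this section $m=\ell=1$. Let $J$ denote integration from $0$ to $t$. The word $x_0^kx_1x_0^j$ defines the operator $u\mapsto J^{k+1}(t^ju/j!)$. It is therefore natural to assign to $J^at^j$ the *symbol* $w^at^j$. For a linear series $c$, the symbol of $I+F_c$ is

$$p(w,t)=1+\sum_{k,j\ge0}(c,x_0^kx_1x_0^j)\,w^{k+1}\frac{t^j}{j!}.$$

Write $p=\sum p_{aj}w^at^j$. Then $c$ is globally convergent if and only if $|p_{aj}|\le KM^{a+j}/j!$ for some $K,M$.

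Integration by parts gives $tJ=Jt+J^2$. Hence composition of operators corresponds to the product $\star=\star_1$ of symbols, where

$$p\star_hq=\sum_{i\ge0}\frac{h^i}{i!}\,\partial_t^ip\;\vartheta^iq,\qquad\vartheta=w^2\partial_w.$$

Three properties will be used.

1. The product $\star_h$ is homogeneous for the total degree in $(w,t)$.
2. It has no zero divisors, since the terms of lowest order in $w$ multiply in the ordinary way.
3. The substitution $(w,t)\mapsto(\alpha w,\beta t)$ carries $\star$ to $\star_{\alpha/\beta}$.

The inverse of a linear series is linear, as the Neumann series shows.

**Definition 1.** A linear series $c$ is a *Riordan series* if its symbol is $g(w)e^{tf(w)}$, where $g$ and $f$ are convergent real power series with $g(0)=1$ and $f(0)=0$. Equivalently,

$$(c,x_0^kx_1x_0^j)=[w^{k+1}]\,g(w)f(w)^j,\qquad k,j\ge0.$$

The LTI case is $f=0$. Set $\phi(w)=w/(1-wf(w))$. As $f$ varies, $\phi$ ranges over all convergent series of the form $w+O(w^3)$.

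**Lemma 2.** *Riordan series are globally convergent. They form a subgroup of the output feedback group, with the Riordan product*

$$(g_1,\phi_1)(g_2,\phi_2)=\big(g_1\cdot(g_2\circ\phi_1),\ \phi_2\circ\phi_1\big).$$

*Proof.* The first claim follows from Cauchy's estimates. The flow of $\vartheta$ gives $\sum_is^i\vartheta^iq/i!=q(w/(1-sw),t)$. So for $r=ge^{tf}$,

$$r\star q=r(w,t)\,q(\phi(w),t).\tag{6}$$

In particular,

$$r_1\star r_2=g_1\cdot(g_2\circ\phi_1)\exp\big(t(f_1+f_2\circ\phi_1)\big),$$

and $1/w-f_1-f_2\circ\phi_1=1/(\phi_2\circ\phi_1)$. The inverse pair is $(1/(g\circ\phi^{-1}),\phi^{-1})$, and it is convergent. ∎

Under the Laplace transform, $J$ becomes $w=1/s$, and multiplication by $t$ becomes $\vartheta$. Thus a Riordan series acts as in (1) with $A=0$, $G(s)=g(1/s)$ and $\varphi(s)=s-f(1/s)$.

The converse of Lemma 2 rests on the following estimate. Its point is that the symbols may be exponentially large in $n$, while $h$ only has to be polynomially small. Define

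$$\|p\|_n=\sum_{a+j\le n}|p_{aj}|\,16^{a+j}.$$

**Lemma 3.** *Let $n\ge1$ and $0<h\le(6n)^{-6}$. Suppose $p,q\in\mathbb C[[w,t]]$ have constant term one, $p\star_hq=1$, and $\|p\|_n,\|q\|_n\le2^n$. Then for $a+j\le n$ the coefficient of $w^at^j$ in the ordinary logarithm $\log p$ has modulus at most $2n\,2^{a+j}$.*

*Proof.* Let $P,Q$ be the truncations of $p,q$ to total degree at most $n$. By homogeneity, $\Delta=P\star_hQ-1$ has only terms of degree greater than $n$. For monomials of degree at most $n$,

$$w^at^j\star_hw^bt^l=\sum_{i=0}^jh^i\binom ji\,b(b+1)\cdots(b+i-1)\,w^{a+b+i}t^{j+l-i},$$

and the coefficients on the right sum to at most $(1+2nh)^n\le2$. Therefore, on the closed unit bidisc,

$$|P|,|Q|\le2^n,\qquad|\Delta|\le2\cdot4^n\,16^{-n-1}\le\tfrac1{32}.$$

Put $\varepsilon=1/(36n^2)$. Call a point $(w,t)$ of the torus $|w|=|t|=1$ *good* if $P(w,\cdot)$ has no zero within distance $\varepsilon$ of $t$, and $Q(\cdot,t)$ has no zero within distance $\varepsilon$ of $w$. Apart from finitely many slices, each of these polynomials has at most $n$ zeros. Each zero excludes an arc of normalized length at most $\varepsilon/2$. So the points which are not good have normalized measure at most $n\varepsilon$.

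If a polynomial $\pi$ of degree at most $N$ has no zero within distance $\varepsilon$ of $z$, then factoring it shows that $|\pi^{(i)}(z)|\le(N/\varepsilon)^i|\pi(z)|$. Apply this to $P(w,\cdot)$, and also to $w^{i-1}Q(\cdot,t)$ for $1\le i\le n$, using the identity

$$\vartheta^iQ=w^{i+1}\partial_w^i(w^{i-1}Q).$$

At a good point this gives $|\partial_t^iP|\le(n/\varepsilon)^i|P|$ and $|\vartheta^iQ|\le(2n/\varepsilon)^i|Q|$. Since $2n^2h/\varepsilon^2\le1/18$,

$$|1+\Delta-PQ|\le(e^{1/18}-1)|PQ|\le\tfrac18|PQ|.$$

Hence $|PQ-1|\le5/28<1/4$ at every good point.

Now fix a point with $|w|,|t|\le1/2$. Its Poisson kernel on the torus is at most $9$. So the points which are not good have Poisson measure at most $9n\varepsilon=1/(4n)$. The function $\log|PQ-1|$ is subharmonic in each variable, and thus at the chosen point

$$\log|PQ-1|\le\frac1{4n}\log(4^n+1)-\frac34\log4<0.$$

It follows that $P$ has no zeros on the closed bidisc of radius $1/2$. There $\log P$ is holomorphic, vanishes at the origin, and has real part at most $n$. Carathéodory's inequality bounds its coefficients by $2n\,2^{a+j}$. Finally, $\log P$ and $\log p$ agree through total degree $n$. ∎

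The first main result is given next.

**Theorem 1.** *Let $c$ be a SISO affine series. Then $c$ and $c^{-1}$ are both globally convergent if and only if $c_N$ is globally convergent and $c_L$ is a Riordan series.*

*Proof.* Observe that $c_\delta=(\delta+c_N)\circ(\delta+c_L)$, and so

$$c_\delta^{-1}=(\delta+c_L^{-1})\circ(\delta-c_N).$$

Sufficiency now follows from Lemmas 1 and 2. The linear part of $c^{-1}$ is $c_L^{-1}$, so for necessity it can be assumed that $c$ is linear. Let $p$ and $q$ be the symbols of $c_\delta$ and $c_\delta^{-1}$.

*Normalization.* The series $g=p(w,0)$ and $f=\partial_tp(w,0)/g$ converge, and $r=ge^{tf}$ agrees with $p$ modulo $t^2$. Write $p=r\star p_1$. By (6), $p_1\equiv1\pmod{t^2}$. By Lemmas 1 and 2, both $p_1$ and its inverse $q_1=q\star r$ are symbols of globally convergent series. Since $\vartheta^ip_1\equiv0\pmod{t^2}$ for $i\ge1$, the identity $q_1\star p_1=1$ gives $q_1\equiv1\pmod{t^2}$.

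It therefore suffices to assume that $p\equiv q\equiv1\pmod{t^2}$ and to prove that $p=1$. Let $K\ge1$ and $M>0$ be growth constants for both symbols. Let $\mu_{aj}$ denote the coefficient of $w^at^j$ in either $\log p$ or $\log q$. It vanishes unless $a\ge1$ and $j\ge2$. For large $R$ put

$$n=\big\lceil\log_2(2Ke^{16MR})\big\rceil,$$

so that $n$ is comparable to $R$. Lemma 3 will be applied twice to the rescaled symbols $\tilde p=p(\alpha w,\beta t)$ and $\tilde q=q(\alpha w,\beta t)$, taken in both orders.

*First scaling.* Take $\beta=R$ and $\alpha=R(6n)^{-6}$, so that $h=(6n)^{-6}$. For large $R$ one has $16M\alpha\le1/2$, and thus

$$\|\tilde p\|_n,\|\tilde q\|_n\le K\sum_{a,j}2^{-a}\frac{(16MR)^j}{j!}\le2^n.\tag{7}$$

For fixed $(a,j)$, Lemma 3 gives $\mu_{aj}R^{j-5a}=O(R)$ as $R\to\infty$. So $\mu_{aj}\ne0$ implies $j\le5a+1\le6a$.

*Second scaling.* Suppose $p\ne1$. Let $\gamma$ be the supremum of $j/a$ over the nonzero coefficients of $\log p$ and $\log q$. Then $0<\gamma\le6$. The series supported on $j\le\gamma a$ are closed under ordinary multiplication, so $p$ and $q$ are also supported there.

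Take $\beta=R^7$ and $\alpha=R^{-6\gamma}/(32M)$. On the support of $p$ and $q$ one has $R^{-6\gamma a}\le R^{-6j}$, so (7) holds again. Moreover, $h=\alpha/\beta=O(R^{-7})$ is less than $(6n)^{-6}$ for large $R$. Lemma 3 now gives

$$\mu_{aj}R^{7j-6\gamma a}=O(R).$$

Hence $\mu_{aj}\ne0$ implies $7j-1\le6\gamma a$. Since $j\ge2$, this yields $j/a\le12\gamma/13$, which contradicts the definition of $\gamma$. ∎

**Example 1.** The series $x_1x_0$ has symbol $1+wt$, so its inverse is not globally convergent. Adding higher order terms can repair this. The choice $g=1$, $f=w$ gives

$$c=\sum_{k\ge0}x_0^kx_1x_0^{k+1},$$

which acts as $U(s)\mapsto U(s-1/s)$. Its inverse is the Riordan series with $g=1$ and

$$f=\frac{1-\sqrt{1+4w^2}}{2w}=-w+w^3-2w^5+5w^7-\cdots.$$

Thus, on $c$ the antipode produces signed Catalan and ballot numbers. The factorial growth which occurs in the worst case [5] cancels completely.

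The following observation will reduce later problems to the affine case.

**Lemma 4.** *If a SISO series $c$ and its inverse are both globally convergent and have finite degree, then $c$ is affine.*

*Proof.* Let $\Phi=I+F_c$ and $\Psi=I+F_{c^{-1}}$, and fix a polynomial input $u$. Each of the derivatives $D\Phi(\lambda u)$ and $D\Psi(\Phi(\lambda u))$ is the identity plus a linear Volterra operator with an entire kernel. So each has a symbol. These symbols are polynomials in $\lambda$, because the degrees are finite.

By the chain rule their $\star$ product is one. Their leading coefficients in $\lambda$ cannot multiply to zero, so both symbols are independent of $\lambda$. Hence $\Phi(u)=\Phi(0)+D\Phi(0)u$ for every polynomial input, and $c$ is affine. ∎

## 4. Globally Convergent Subgroups

Now let $m$ and $\ell$ be arbitrary. Fix a globally convergent plant $c$ and a nonempty set of its outputs. Consider the LTI controllers which read only these outputs and may drive all $m$ inputs. For $\rho>0$, those with

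$$\|d\|_\rho:=\sup_{k\ge0}|D_k|\,\rho^{-k-1}<\infty$$

form a real Banach space $\mathscr L_\rho$. The unit balls of these spaces exhaust the globally convergent controllers of this kind.

Give the entries of $D_k$ weight $k+1$. Then $(c@d,\eta)$ is a polynomial of weight at most $|\eta|$ in these entries. Indeed, this property of a series is preserved by sums, shuffles, prefixing by a letter, and the map $e\mapsto d\circ e$. It is therefore preserved by the iteration defining $c@d$. These polynomials also define $c@d$ for complex $D_k$.

**Lemma 5.** *Suppose that for some $\rho$ the set of $d\in\mathscr L_\rho$ for which $c@d$ is globally convergent is not meager. Then for every $\rho'>0$ there is an $N$ such that*

$$|(c@d,\eta)|\le N^{|\eta|+1},\qquad\forall\eta\in X^*,\tag{8}$$

*for all complex controllers of the given kind with $\|d\|_{\rho'}\le1$.*

*Proof.* For each integer $N$, the set of $d\in\mathscr L_\rho$ satisfying (8) is closed. By hypothesis, one of these sets contains a ball, say with center $d_0$.

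Bernstein's lemma [12] implies that a polynomial $\pi$ of degree at most $n$ satisfies

$$|\pi(\lambda)|\le(1+2|\lambda|/a)^n\max_{[-a,a]}|\pi|,\qquad\lambda\in\mathbb C,\ a>0.$$

Apply this three times, in each case to a family of controllers along which $(c@d,\eta)$ has degree at most $|\eta|$ in $\lambda$.

1. The family $d_0+\lambda(d-d_0)$, evaluated at $\lambda=1$, extends (8) to all real $d$ with $\|d\|_\rho\le2$.
2. The family $\operatorname{Re}d+\lambda\operatorname{Im}d$, evaluated at $\lambda=\sqrt{-1}$, extends it to all complex $d$ with $\|d\|_\rho\le1$.
3. The family with matrices $\lambda^{k+1}D_k$, evaluated at $\lambda=1$, extends it to all complex $d$ with $\|d\|_{\rho'}\le1$. Here $a=\rho/\rho'$.

In each step $a$ is independent of $d$ and $\eta$, so the only effect is to enlarge $N$. ∎

Lemma 5 limits the growth rate of the closed loop uniformly over controllers with any number of poles in a fixed interval. On the other hand, a Volterra kernel of degree $n$ adds $n$ such rates together. The next theorem makes this conflict precise.

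**Theorem 2.** *Let $c$ be globally convergent with first component $c_1\ne0$. Suppose $c@d$ is globally convergent for every globally convergent LTI controller $d$ which reads only the first output. Then every component of $c$ has finite degree.*

*Proof.* Use the realization (2) with $M\ge1$, and let $C_1$ be the first component of $C$. Choose a bounded input $v$, supported in $[0,1]$, such that $y^0=F_{c_1}[v]$ is not identically zero. By (3), $y^0=O(e^{Mt})$. So its Laplace transform $\hat y^0$ is analytic and not identically zero on $(M,\infty)$. Let $N$ be the constant of Lemma 5 for $\rho'=6M$, and fix any $n$ with $5Mn-2M\ge N$.

Choose input channels $j_1,\ldots,j_n$ and numbers $\xi_1,\ldots,\xi_n\in[5M,6M]$ with $\kappa_i:=\hat y^0(\xi_i)\ne0$. Let $d$ have impulse response

$$\sum_{i=1}^n\epsilon_ie^{\xi_it}\,\mathbf e_{j_i},$$

where $\mathbf e_j$ is the $j$-th standard basis vector of $\mathbb R^m$. If all $|\epsilon_i|\le1/n$, then $\|d\|_{6M}\le1$. By Lemma 5 and (3), $y=F_{c@d}[v]$ is holomorphic in $\epsilon$ and is $O(e^{Nt})$ uniformly on this polydisc.

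Let $a=F_d[y]$, and let $z$ be the state of (2) for the input $v+a$, so that $y=Cz$. For $S\subseteq\{1,\ldots,n\}$, denote the coefficients of $\prod_{i\in S}\epsilon_i$ in $z$ and $a$ by $z_S$ and $a_S$. Cauchy's estimates give

$$Cz_S(t)=O(e^{Nt}).\tag{9}$$

Write $A(b)=\sum_{j=1}^mb_jA_j$ for a vector $b$. For $S\ne\emptyset$,

$$a_S(t)=\sum_{i\in S}\mathbf e_{j_i}\int_0^te^{\xi_i(t-s)}C_1z_{S\setminus\{i\}}(s)\,ds,$$

$$\dot z_S=A_0z_S+\sum_{\emptyset\ne T\subseteq S}A(a_T)\,z_{S\setminus T},\qquad t\ge1.\tag{10}$$

*The fastest mode.* Put $\xi_S=\sum_{i\in S}\xi_i$, $\kappa_S=\prod_{i\in S}\kappa_i$ and $\bar z=z_\emptyset(1)$. Define

$$\zeta_\emptyset(t)=e^{(t-1)A_0}\bar z,\qquad\zeta_S(t)=\sum_{i\in S}\int_0^\infty e^{-\xi_Sr}e^{rA_0}A_{j_i}\,\zeta_{S\setminus\{i\}}(t-r)\,dr.$$

Since $\xi_S>2M$ for $S\ne\emptyset$, each $\zeta_S$ is entire and is $O(e^{M|t|})$ on $\mathbb C$. The claim is that, as $t\to+\infty$,

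$$z_S(t)=\kappa_Se^{\xi_St}\zeta_S(t)+O\big(e^{(\xi_S-2M)t}\big).\tag{11}$$

For $S=\emptyset$ the error vanishes when $t\ge1$. Now let $S\ne\emptyset$, and assume (11) for the proper subsets $T$ of $S$. For these subsets, $z_T=O(e^{(\xi_T+M)t})$. Directly from its formula,

$$a_{\{i\}}=\kappa_ie^{\xi_it}\mathbf e_{j_i}+O(e^{Mt}).$$

If $T\subseteq S$ has at least two elements and $i\in T$, then both $\xi_i$ and $\xi_T-\xi_i+M$ are at most $\xi_T-4M$. Hence $a_T=O(e^{(\xi_T-3M)t})$. The sum in (10) is therefore

$$\kappa_Se^{\xi_St}\sum_{i\in S}A_{j_i}\zeta_{S\setminus\{i\}}(t)+O\big(e^{(\xi_S-2M)t}\big).$$

By construction, $\kappa_Se^{\xi_St}\zeta_S$ solves the differential equation obtained from (10) by dropping this error term. Since $\xi_S-2M>M=\|A_0\|$, variation of constants proves (11).

*Vanishing of the kernels.* Take $S=\{1,\ldots,n\}$. Then $\xi_S-2M\ge N$, so (9) and (11) give $C\zeta_S(t)=O(e^{-2Mt})$ on the positive axis. The Laplace transform of $C\zeta_S$ is thus holomorphic for $\operatorname{Re}s>-2M$. It also continues holomorphically to $|s|>M$ and vanishes at infinity, because $C\zeta_S$ has exponential type at most $M$. By Liouville's theorem, $C\zeta_S=0$. By continuity this holds for all $\xi\in[5M,6M]^n$.

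Unwinding the definition of $\zeta_S$ gives, for real $t$,

$$e^{\xi_St}C\zeta_S(t)=\int_{(-\infty,t)^n}H(t,s)\,e^{\xi_1s_1+\cdots+\xi_ns_n}\,ds.$$

Here, for $s_1<\cdots<s_n$,

$$H(t,s)=Ce^{(t-s_n)A_0}A_{j_n}e^{(s_n-s_{n-1})A_0}\cdots A_{j_1}e^{(s_1-1)A_0}\bar z,$$

and for the other orderings the pairs $(s_i,j_i)$ are permuted accordingly. The integral is holomorphic on the set where all $\operatorname{Re}\xi_i>2M$, and it vanishes on a real cube. Uniqueness of the Laplace transform gives $H=0$. Expanding the exponentials shows that $CA_\eta\bar z=0$ for every word $\eta$ with exactly $n$ input letters.

This holds for all sufficiently large $n$. Solving (2) backward from $t=1$ expresses $z_0$ as a norm convergent linear combination of the vectors $A_\nu\bar z$, $\nu\in X^*$. Therefore $(c,\eta)=CA_\eta z_0=0$ whenever $\eta$ has sufficiently many input letters. ∎

Call a subgroup of the output feedback group *globally convergent* if $c$ is globally convergent for each of its elements $c_\delta$. Let $\mathscr U_m$ be the set of $c_\delta$ for which $c$ and $c^{-1}$ are both globally convergent and have finite degree.

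**Theorem 3.** *For every $m\ge1$, the set $\mathscr U_m$ is the largest globally convergent subgroup which contains $d_\delta$ for every globally convergent LTI series $d$. For $m=1$, it consists exactly of the elements $\delta+c_N+c_L$, where $c_N$ is a globally convergent series in $x_0$ and $c_L$ is a Riordan series. Thus $\mathscr U_1$ is the group (1).*

*Proof.* Lemma 1 shows that $\mathscr U_m$ is a subgroup, and it contains the LTI elements in question.

Let $\mathscr G$ be any globally convergent subgroup containing these elements, and let $c_\delta\in\mathscr G$. Form the plant $\tilde c=(x_1,c)$, whose extra output is $Ju_1$. If a globally convergent LTI controller $d$ reads only this output, then $d'=(-d\circ\tilde c)^{-1}$ is LTI and globally convergent, and

$$\tilde c@d=(x_1\,\tilde\circ\,d',\ c\,\tilde\circ\,d').$$

The first component is globally convergent by Lemma 1. The remaining ones are globally convergent because $c_\delta\circ d'_\delta\in\mathscr G$. Theorem 2 shows that $c$ has finite degree. The same argument applies to $c^{-1}$, so $\mathscr G\subseteq\mathscr U_m$.

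The description of $\mathscr U_1$ follows from Lemma 4 and Theorem 1. ∎

For $m\ge2$ the group $\mathscr U_m$ has nonlinear elements. For instance, $c=(0,x_1^2)$ has inverse $-c$. The next example shows that the hypothesis concerning LTI series is needed even when $m=1$.

**Example 2.** Consider the bilinear system

$$\dot z_1=z_2,\qquad\dot z_2=z_3-uz_1,\qquad\dot z_3=2uz_2,\qquad y=z_1,$$

with $z(0)=(0,1,0)$. Its generating series is

$$c=x_0\sum_{k\ge0}(2x_0x_1-x_1x_0)^k,$$

which is globally convergent and has infinite degree. If $z$ is the trajectory for an input $u$, then differentiation shows that $(z_1,z_2,z_3+kz_1^2)$ is the trajectory for the input $u+kz_1$. The reason is that the input-output equation

$$y'''=uy'-u'y$$

has a Wronskian on its right side. Therefore $c\,\tilde\circ\,(kc)=c$, and

$$(\delta+k'c)\circ(\delta+kc)=\delta+(k+k')c.$$

So $\{\delta+kc:k\in\mathbb R\}$ is a globally convergent subgroup which meets $\mathscr U_1$ only in the identity. In particular, $c^{-1}=-c$, and this nonlinear plant is unchanged by proportional output feedback of any gain.

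## 5. Feedback Product

Example 2 shows that proportional controllers can fail to detect a nonlinearity. The next theorem shows that dynamic controllers always detect one, and that they also detect time variation. Here $\mathscr L_\rho$ refers to the controllers reading all the outputs.

**Theorem 4.** *For a globally convergent series $c$ with $m$ inputs and $\ell$ outputs, the following are equivalent.*

*(i) The series $c-c_N$ is LTI.*

*(ii) The series $c@d$ is globally convergent for every globally convergent LTI controller $d$.*

*(iii) For some $\rho>0$, the set of $d\in\mathscr L_\rho$ for which $c@d$ is globally convergent is not meager.*

*Proof.* Baire's theorem and Lemma 5 show that (ii) and (iii) are equivalent.

Assume (i). Let $G_c$ and $G_d$ be the transfer functions of plant and controller, and let $Y_N$ be the transform of the plant's natural response. The closed loop is

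$$Y=(I-G_cG_d)^{-1}(Y_N+G_cV).$$

Its transfer function and the transform of its natural response are holomorphic at infinity. This proves (ii).

Now assume (ii). By (5), every closed loop $c@d$ with $d$ globally convergent and LTI also satisfies (ii). By Theorem 2, all of these series have finite degree, including $c$ itself.

Fix an output $i$ and a polynomial LTI series $b$ with one input and $m$ outputs. Put $e=c_i\circ b$, and let $d$ be the controller $y\mapsto F_b[y_i]$. With the reference input $F_b[v]$, the closed-loop equation gives $y_i=F_e[v+y_i]$. Therefore

$$(-e)^{-1}=(c@d)_i\circ b.$$

By Lemma 1, the SISO series $-e$ and its inverse are globally convergent and have finite degree. Lemma 4 shows that $e$ is affine. Theorem 1 shows that the symbol of $I-F_{e_L}$ has the form $ge^{tf}$.

Apply the same conclusion with $2b$ in place of $b$. Then $2ge^{tf}-1$ is also the symbol of a Riordan series, so for small $w$ it has no zeros as a function of $t\in\mathbb C$. This forces $f=0$. Hence $e_L$ is LTI for every $b$.

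As $b$ varies, $F_b[1]$ ranges over all polynomial inputs vanishing at $t=0$, and these are dense in $L_1[0,1]$. For each such input $u$, the output $F_{c_i}[\lambda u]=F_e[\lambda]$ is affine in $\lambda$. So $c_i$ is affine.

Finally, let $\sigma$ be the symbol of the linear operator from input $j$ to output $i$, and take $b=\mathbf e_jx_1$. Then $\sigma\star w$ is independent of $t$ and divisible by $w$. So it equals $\tau\star w$ for some series $\tau(w)$. Since there are no zero divisors, $\sigma=\tau$. This proves (i). ∎

**Example 3.** The differential axle in [5] is the globally convergent nonlinear plant

$$\dot z_1=u_1\cos z_3,\qquad\dot z_2=u_1\sin z_3,\qquad\dot z_3=u_2,\qquad y=(z_1,z_2),\qquad z(0)=0.$$

By Theorem 4, its closed loop is not globally convergent for a generic LTI controller. The particular controller in [5] is $u_1=4+2Jy_1$, $u_2=20+10Jy_2$. Numerical fits reported there favored a global growth rate for the closed-loop natural response and for $(-d\circ c)^{-1}$. Neither series is in fact globally convergent, as the following direct argument shows.

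With zero reference input,

$$u_1''=2u_1\cos z_3,\qquad z_3'''=10u_1\sin z_3,\qquad z_3''=10y_2,$$

where $u_1(0)=4$ and $z_3'(0)=20$. Suppose $y_2$ is entire. Then $z_3$ is entire, and so is $u_1$, which solves a linear equation. Let $T(r,\cdot)$ denote the Nevanlinna characteristic. The estimates below hold outside a set of $r$ of finite measure [9].

The first equation and the lemma on the logarithmic derivative give

$$T(r,\cos z_3)=O\big(\log^+T(r,u_1)+\log r\big).$$

On the other hand, $T(r,\sin z_3)=T(r,\cos z_3)+O(1)$ and $z_3'=-(\cos z_3)'/\sin z_3$. So the second equation gives

$$T(r,u_1)=O\big(T(r,\cos z_3)+\log r\big).$$

Together these imply $T(r,\cos z_3)=O(\log r)$. Then $\cos z_3$ and $\sin z_3$ are polynomials, which forces $z_3$ to be constant, a contradiction.

Thus the Taylor series of $y_2$ and of $u_2=z_3'$ have finite radii of convergence. These functions are components of the natural responses of $c@d$ and $(-d\circ c)^{-1}$, respectively.

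## 6. Conclusions

The group of globally convergent LTI series has a largest extension within the globally convergent part of the output feedback group. For one input, this extension adds only signals of exponential type and analytic changes of the frequency variable of the form $s+O(1/s)$. Its linear part is a Riordan group. For multivariable plants, global convergence survives all globally convergent LTI controllers only when the plant is LTI apart from its natural response.

Two questions are not settled here. The first is the classification of individual nonlinear series with a globally convergent inverse, a class which is nonempty by Example 2. The second is whether finite dimensional controllers suffice in Theorem 4(ii).
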